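# Undecidability of the Min-Max Accessory Problem in Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order necessary condition of Gilbert and Bernstein avoids normality assumptions by letting the multiplier depend on the critical direction. It is shown that no algorithm can test this condition. Undecidability occurs for one fixed linear system on $[0,2\pi]$ with free endpoints, unconstrained controls, two fixed quadratic inequality constraints, and a fixed running cost that is positive definite in the control. Only a rational quadratic endpoint cost varies. Converse results are proved for linear-quadratic problems of the same type, relative to an oracle for the real field with restricted exponential and sine. The condition is then decidable if there is at most one constraint, or if every multiplier satisfies the strengthened Legendre condition. In the undecidable family, only the abnormal multipliers fail the latter requirement.

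**Key Words.** Optimal control, accessory problem, normality condition, undecidability, Hilbert's tenth problem.

## 1. Introduction

The classical accessory problem asks whether one quadratic form, the second variation, is nonnegative. Its usefulness rests on Jacobi's theory, which for nonsingular problems reduces the question to a linear differential equation. Hestenes (Ref. 2) and Warga (Ref. 3) derived conditions of this type for optimal control under normality assumptions.

Gilbert and Bernstein (Ref. 1) removed those assumptions, partly because they are hard to verify. In their theorem, each critical direction has its own multiplier. The accessory problem therefore concerns a maximum of quadratic forms, as it does in mathematical programming (Refs. 4 and 5). Later work restricted the multipliers by bounds on the Morse index (Refs. 6 and 7), and examples show that the maximum cannot be dispensed with (see, e.g., Ref. 8). It is natural to ask whether the min-max condition can be turned into a finite test, as the classical condition can.

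Neighboring results suggest that it might. For two forms, a nonnegative maximum implies a nonnegative convex combination (Refs. 9 and 10). The same holds for any finite number of shift-invariant forms on an infinite horizon (Ref. 11). In finite dimensions, second-order conditions can be NP-hard to check (Ref. 12), but they are decidable, and a fixed number of forms can be handled in polynomial time (Refs. 13 and 14).

We prove that on a finite horizon there is no such test, already for three forms with constant coefficients. Undecidability is known for questions about elementary functions (Refs. 15 and 16) and about nonlinear dynamics (Ref. 17). We know of no earlier result of this kind for the min-max accessory problem, where the dynamics are linear and all functionals are quadratic.

Section 2 formulates the problem. Section 3 states the undecidability theorem, together with conditional decidability results which indicate that its hypotheses are sharp. Section 4 encodes a Diophantine equation in a linear boundary-value problem with one real parameter. The proofs are completed in Section 5, and Section 6 treats the conditions of Ref. 1 for relaxed controls.

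Several ideas are borrowed. Coding many integers in one real variable goes back to Richardson (Ref. 15), although our coding is different. The forms $-(v-xw)^2$, $x\in\mathbb R$, are a standard example of a family with no common multiplier; see Ref. 18 for the topology behind such examples. The positive results use Morse's broken extremals and Goh's transformation (Ref. 19).

## 2. Statement of the Optimal Control Problem

Let $T\triangleq[0,2\pi]$, and let $A$ and $B$ be rational matrices. A *trajectory* is a pair $z=(\eta,\omega)\in \mathrm{AC}(T,\mathbb R^n)\times L_\infty(T,\mathbb R^m)$ such that

$$\dot\eta=A\eta+B\omega,\qquad\text{a.e. in }T. \tag{1}$$

The initial state is free. For $i\in\{0,\dots,j\}$, let

$$Q_i(z)\triangleq g_i(\eta(0),\eta(2\pi))+\int_T q_i(\eta,\omega)\,dt, \tag{2}$$

where $g_i$ and $q_i$ are quadratic forms with rational coefficients. Define the symmetric matrix $R_i$ by $q_i(0,\omega)=\omega^TR_i\omega$. Let $s$ be a free vector of parameters, and let $c_0,\dots,c_j$ be rational vectors of the same dimension.

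**Quadratic Control Problem (QCP).** Minimize $c_0^Ts+Q_0(z)$ subject to

$$c_i^Ts+Q_i(z)\le0,\qquad i\in\{1,\dots,j\}. \tag{3}$$

We examine the process $(s,z)=0$. To apply Ref. 1, adjoin states satisfying $\dot s=0$ and $\dot\zeta_i=q_i(\eta,\omega)$, and replace the integrals by $\zeta_i(2\pi)-\zeta_i(0)$. The boundedness assumptions of Ref. 1 hold after states and controls are restricted to open balls about zero. By homogeneity, this does not affect the conditions below.

The costates of $\eta$ and $s$ vanish, and the costate of $\zeta_i$ is the multiplier $l_i$. Hence the set of normalized first-order multipliers is

$$\Omega=\{l\in\mathcal K:\max_i l_i=1\},\qquad \mathcal K\triangleq\Big\{l\ge0:\sum_i l_ic_i=0\Big\}. \tag{4}$$

Every trajectory, with zero variations of $s$ and $\zeta$, is a critical direction. The second variation is $2\sum_i l_iQ_i(z)$, whatever those variations are. Thus, the conclusion of Theorem 3.1(ii) of Ref. 1 is the first of the following conditions.

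*Condition (M).* For each trajectory $z$, there is $l\in\Omega$ with $\sum_i l_iQ_i(z)\ge0$.

*Condition (S).* There is $l\in\Omega$ with $\sum_i l_iQ_i(z)\ge0$ for all trajectories $z$.

*Condition (N).* Every $l\in\Omega$ has $l_0>0$.

Condition (S) is the classical single-multiplier condition. Condition (N) is the usual definition of normality, which is stronger than the one adopted in Ref. 1.

The cone $\mathcal K$ is polyhedral and pointed. Apart from the trivial case $\mathcal K=\{0\}$, we can compute rational generators $l^1,\dots,l^r$ of its extreme rays. With $Q^\nu\triangleq\sum_i l^\nu_iQ_i$, Condition (M) becomes

$$\max_{1\le\nu\le r}Q^\nu(z)\ge0,\qquad\text{for all trajectories }z. \tag{5}$$

## 3. Decidability of the Necessary Conditions

We state the results here and prove them in Section 5. A set is $\Pi_1$*-complete* if its complement is recursively enumerable and many-one equivalent to the halting problem. Such a set is undecidable.

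**Theorem 3.1.** Let $k,d\ge1$. An algorithm assigns to each integer polynomial $P$ in $k$ variables, of degree at most $d$, an instance of QCP with

$$j=2,\qquad c_0=c_1=c_2=0,\qquad R_0=4I,\qquad R_1=R_2=0. \tag{6}$$

The matrix $A$ is nilpotent, $(A,B)$ is controllable, and all data other than $g_0$ depend only on $k$ and $d$. The following statements hold.

(i) Condition (M) holds if and only if $P$ has no zero in $\mathbb Z^k$.

(ii) For a certain coordinate $v$ of $\eta(0)$, add $v^4$ to both constraint functions; this leaves the second-order conditions unchanged. Then the zero process is a global minimizer if $P$ has no integer zero. Otherwise, it is not a weak local minimizer.

(iii) For suitable fixed $k$ and $d$, the set of rational forms $g_0$ for which Condition (M) holds is $\Pi_1$-complete.

If Condition (M) fails, it fails for some step control, by density. The number of steps can be very large.

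**Corollary 3.1.** Fix $k$ and $d$ as in Theorem 3.1(iii).

(i) There is no computable function $b$ such that, whenever Condition (M) fails, it fails for a control that is constant on each of $N$ equal subintervals, for some $N\le b(g_0)$.

(ii) Consider any sufficient condition for weak local optimality whose validity can be confirmed by a finite computation whenever it holds. Some problem in Theorem 3.1(ii) has zero as a global minimizer but does not satisfy this condition.

We turn to the converse results. Let $\mathcal T$ be the first-order theory of the ordered real field with $\exp$ and $\sin$ restricted to $[-1,1]$. A question is *$\mathcal T$-decidable* if an algorithm with an oracle for $\mathcal T$ decides it.

**Theorem 3.2.** (i) Condition (S) is $\mathcal T$-decidable for all instances of QCP.

(ii) Condition (M) is $\mathcal T$-decidable for instances with $\dim\mathcal K\le2$, and in particular for $j\le1$.

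(iii) Condition (M) is $\mathcal T$-decidable, for any $j$, for instances in which $\sum_i l_iR_i$ is positive definite for every $l\in\Omega$.

**Remark 3.1.** According to Macintyre and Wilkie (Ref. 20), Schanuel's conjecture implies that $\mathcal T$ is decidable. Ref. 21 points out that a complete proof for this trigonometric version has not been published. For that reason, Theorem 3.2 is stated with an oracle. Theorem 3.1 is unconditional.

**Remark 3.2.** Consider the instances with $R_0$ positive definite and $R_1=\dots=R_j=0$. Under Condition (N), Theorem 3.2(iii) applies to all of them. Without Condition (N), they include the family (6). If $\mathcal T$ is decidable, it is therefore the removal of normality that makes Condition (M) undecidable in this class, and two is the least number of constraints for which this happens.

## 4. Linear Equations with One Real Parameter

Fix $P$ as in Theorem 3.1, and put

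$$\delta\triangleq3d,\quad K\triangleq2\delta+3,\quad p_\kappa\triangleq3^{k+1-\kappa}\ \ (0\le\kappa\le k),\quad L\triangleq Kp_0 .$$

Define

$$\tilde P(N_0,\dots,N_k)\triangleq P(N_1-N_0^3,\dots,N_k-N_{k-1}^3)=\sum_{|\mu|\le\delta}\gamma_\mu N^\mu. \tag{7}$$

The sum includes all multi-indices of degree at most $\delta$, even those with $\gamma_\mu=0$. An integer zero of $\tilde P$ gives one of $P$.

We shall construct linear equations that depend on a real parameter $x$ and have a good approximate solution for some $x$ exactly when $P$ has an integer zero. The basic element multiplies a number by an integer near a root of $x$.

Let $D\triangleq-\sqrt{-1}\,d/dt$ and $e_\nu(t)\triangleq\exp(\sqrt{-1}\,\nu t)$, so that $De_\nu=\nu e_\nu$. Let $p\ge3$ be odd. A *filter of order $p$*, with real input $b$ and real output $b'$, consists of functions $y_0,\dots,y_{L-1}\in W^{p+1,\infty}(T,\mathbb C)$. We set $y_L\triangleq0$. The *residuals* of the filter are

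$$r_i\triangleq D^{p+1}y_i-x(Dy_i-y_{i+1}),\qquad 0\le i<L, \tag{8}$$

$$D^hy_i(2\pi)-D^hy_i(0),\qquad 0\le i<L,\quad 0\le h\le p, \tag{9}$$

$$Dy_0(0)-b,\qquad D^2y_0(0)-b'. \tag{10}$$

Functions are measured in the $L_2$ norm. Write

$$G(\nu)\triangleq\nu(1-\nu^p/x).$$

**Lemma 4.1.** There is a constant $\Lambda_0$, computable from $p$ and $L$, with the following property. Let $|x|\ge1$, and let $N$ be an integer nearest to the real root $\tau=x^{1/p}$. If all residuals have norm at most $\rho$, then

$$|b'-Nb|\le\Lambda_0|x|\rho. \tag{11}$$

**Proof.** Suppose first that the residuals (9) vanish. Taking Fourier coefficients in (8) gives

$$\hat r_i(\nu)=-xG(\nu)\hat y_i(\nu)+x\hat y_{i+1}(\nu).$$

Whenever $G(\nu)\ne0$, it follows that

$$\hat y_0(\nu)=-\frac1{xG(\nu)}\sum_{i=0}^{L-1}G(\nu)^{-i}\,\hat r_i(\nu). \tag{12}$$

Let $\nu\notin\{0,N\}$. Then $|\nu-\tau|\ge1/2$ and $|\nu-N|\le2|\nu-\tau|$. Since $p$ is odd,

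$$|\tau^p-\nu^p|\ge\tfrac12|\tau-\nu|\max(|\tau|,|\nu|)^{p-1}.$$

Also, $|\tau|\le|\nu|+|\tau-\nu|\le3|\nu|\,|\tau-\nu|$. Therefore,

$$|G(\nu)|\ge\tfrac16,\qquad |xG(\nu)|\ge\tfrac14|\nu|^3|\nu-N|. \tag{13}$$

The Fourier series of $Dy_0$ and $D^2y_0$ converge absolutely, and $|\hat r_i(\nu)|\le\|r_i\|$. By (12) and (13),

$$|D^2y_0(0)-NDy_0(0)|=\Big|\sum_{\nu\ne0,N}\nu(\nu-N)\hat y_0(\nu)\Big|\le16L\,6^{L-1}\max_i\|r_i\|. \tag{14}$$

In general, subtract from each $y_i$ the Hermite interpolation polynomial whose derivatives $D^h$, $0\le h\le p$, vanish at $0$ and equal the residuals (9) at $2\pi$. This makes (9) vanish and does not change $Dy_0(0)$ or $D^2y_0(0)$. It changes each $r_i$ by at most a computable multiple of $|x|\rho$. Now (11) follows from (14), (10), and $|N|\le2|x|$. ∎

We connect the filters as follows. Introduce real variables $w_0,\dots,w_K$, with residuals

$$w_{i+1}-xw_i,\qquad 0\le i<K. \tag{15}$$

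For each $\mu$ in (7), form a cascade of $|\mu|$ filters, of which $\mu_\kappa$ have order $p_\kappa$. The first input is $w_{\delta+2}$. Each output is a new real variable and serves as the next input. Let $b_\mu$ be the last output, with $b_0\triangleq w_{\delta+2}$, and add the residual

$$\sum_\mu\gamma_\mu b_\mu. \tag{16}$$

Finally, introduce variables $v\in\mathbb R$ and $\beta,\beta'\in\mathbb R^2$, which occur in none of these residuals.

All these unknowns form a trajectory of a system (1). The real and imaginary parts of $D^hy_i$, $h\le p$, are states, and those of $D^{p+1}y_i$ are controls. Each real variable is the initial value of a further state, whose derivative is a further control. We count these further controls as residuals too. Up to signs, the system consists of chains of integrators. Hence $A$ is nilpotent and $(A,B)$ is controllable.

The list of all residuals can be written as $Ez-xFz$, where $E$ and $F$ are linear maps into the product of $L_2(T,\mathbb R^m)$ and a Euclidean space. The $L_2$ component is

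$$\omega-xF_0\eta, \tag{17}$$

for an integer matrix $F_0$. The Euclidean component is linear in $(\eta(0),\eta(2\pi))$. The coefficients of $P$ occur only in (16), and the corresponding component of $F$ is zero. Put

$$\rho(z,x)\triangleq\|Ez-xFz\|.$$

**Lemma 4.2.** (i) One can compute an integer $\Gamma$ from $P$ such that, if

$$4\rho(z,x)^2+\Gamma^2w_0^2<w_1^2 \tag{18}$$

for some trajectory $z$ and some $x\in\mathbb R$, then $P$ has an integer zero.

(ii) If $P$ has an integer zero, there are trajectories $z$ and numbers $x\to+\infty$ such that

$$w_i=x^i\ \ (0\le i\le K),\quad v=x^{K+1},\quad \rho(z,x)\to0,\quad \|Fz\|=O(x^{K-1}). \tag{19}$$

**Proof.** (i) Write $\rho=\rho(z,x)$. For $|x|\ge1$, choose integers $N_\kappa$ nearest to $x^{1/p_\kappa}$. Apply Lemma 4.1 along each cascade. There are at most $\delta$ errors, and each is subsequently multiplied by at most $(2|x|)^{\delta-1}$. Together with (16), this gives a computable integer $\Lambda\ge2$ such that

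$$|\tilde P(N)|\,|w_{\delta+2}|\le\Lambda|x|^\delta\rho. \tag{20}$$

Take $\Gamma=2\Lambda$, and assume (18). Then $w_1\ne0$, $\rho<|w_1|/2$, and $|w_0|<|w_1|/\Gamma$. From $|w_1|\le|x||w_0|+\rho$, we obtain $|x|>\Lambda\ge2$. By (15),

$$|w_{\delta+2}|\ge|x|^{\delta+1}|w_1|-\rho\sum_{i=0}^{\delta}|x|^i>\tfrac12|x|^{\delta+1}|w_1|.$$

Hence (20) yields $|\tilde P(N)|<\Lambda/|x|<1$. Since $\tilde P(N)$ is an integer, it is zero.

(ii) Let $P(a_1,\dots,a_k)=0$. For an integer $N_0\to+\infty$, put

$$N_\kappa=N_{\kappa-1}^3+a_\kappa\quad(1\le\kappa\le k),\qquad x=N_k^3.$$

Then $\tilde P(N)=0$ and $x\sim N_0^{p_0}$. For large $N_0$, we have $1\le N_\kappa\le x$. Since $p_{\kappa-1}=3p_\kappa$ and $p_k=3$,

$$N_\kappa^{p_\kappa}/x=\prod_{i>\kappa}(1-a_i/N_i)^{p_i}.$$

The product equals $1$ for $\kappa=k$ and is $1+O(1/N_{\kappa+1})$ otherwise. For a filter of order $p_\kappa$, therefore,

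$$G(N_\kappa)=O(N_0^{-2})=O(x^{-2/p_0}). \tag{21}$$

Define $w_i$ and $v$ by (19), set $\beta=\beta'=0$, and keep the states that represent real variables constant. In a filter of order $p_\kappa$ with input $b$, take

$$b'=N_\kappa b,\qquad y_i=(b/N_\kappa)\,G(N_\kappa)^i\,e_{N_\kappa}.$$

All inputs and outputs are at most $x^{2\delta+2}=x^{K-1}$, so $\|Fz\|=O(x^{K-1})$. The residual (16) equals $\tilde P(N)x^{\delta+2}=0$. All other residuals vanish as well, except for the last function $r_{L-1}$ of each filter. By (21) and $L=Kp_0$, its norm is

$$O\big(x\,|G(N_\kappa)|^L\,x^{K-1}\big)=O(x^{-K}).$$

This proves (19). ∎

## 5. Proofs for Section 3

**Proof of Theorem 3.1.** The purpose of the multiplier is to supply the parameter $x$. Define a symmetric matrix of quadratic forms by

$$S(z)\triangleq4\begin{bmatrix}\|Ez\|^2&\langle Ez,Fz\rangle\\ \langle Ez,Fz\rangle&\|Fz\|^2\end{bmatrix}-\begin{bmatrix}v^2&vw_K\\ vw_K&w_K^2\end{bmatrix}+\begin{bmatrix}\Gamma^2w_0^2-w_1^2&0\\0&0\end{bmatrix}. \tag{22}$$

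For every real $x$,

$$(1,-x)\,S(z)\,(1,-x)^T=4\rho(z,x)^2-(v-xw_K)^2+\Gamma^2w_0^2-w_1^2. \tag{23}$$

We claim that $S(z)$ is negative definite for some $z$ if and only if $P$ has an integer zero.

If $S(z)$ is negative definite, then $S_{22}<0$, so $w_K\ne0$. Taking $x=v/w_K$ in (23) gives (18), and Lemma 4.2(i) applies.

Conversely, take $z$ and $x$ from Lemma 4.2(ii). For every real $x'$, expression (23) evaluated at $x'$ is at most

$$8\rho(z,x)^2+(x-x')^2\big(8\|Fz\|^2-x^{2K}\big)+\Gamma^2-x^2.$$

When $x$ is large, this is negative for all $x'$, and $S_{22}=4\|Fz\|^2-x^{2K}<0$. The claim follows.

Now put $\tilde S\triangleq S+\beta\beta^T+\beta'\beta'^T$ and

$$Q_0\triangleq\tilde S_{11}-\tilde S_{22},\qquad Q_1\triangleq\tilde S_{22}+\tilde S_{12},\qquad Q_2\triangleq\tilde S_{22}-\tilde S_{12}. \tag{24}$$

These forms are of type (2). By (17), their integrands are

$$4|\omega|^2-4|F_0\eta|^2\qquad\text{and}\qquad 4|F_0\eta|^2\pm4\omega^TF_0\eta .$$

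With $c_i=0$, we have (6). The numbers $\gamma_\mu$ and $\Gamma$ enter only the endpoint part of $S_{11}$, and hence only $g_0$.

(i) Condition (M) fails exactly when all three forms are negative at some $z$. In that case,

$$\tilde S_{11}<\tilde S_{22}<-|\tilde S_{12}|.$$

Thus $\tilde S(z)$ is negative definite, and so is $S(z)$.

Conversely, let $S(z)$ be negative definite. For small $\epsilon>0$, the matrix $-\epsilon\operatorname{diag}(2,1)-S(z)$ is positive definite. Write it as $\beta\beta^T+\beta'\beta'^T$. This choice of $\beta,\beta'$ does not affect $S(z)$, and it gives $Q_0=Q_1=Q_2=-\epsilon$. The claim now proves (i).

(ii) Suppose that $Q_0(z)<0$ and $Q_i(z)+v^4\le0$ for $i=1,2$. If $v\ne0$, all three forms are negative, so $P$ has an integer zero by (i). If $v=0$, then

$$S_{11}\le\tilde S_{11}<\tilde S_{22}\le0.$$

By (23), inequality (18) holds with $x=0$, and the same conclusion follows. Hence zero is globally optimal when $P$ has no integer zero. When $P$ has one, small multiples of a trajectory making all three forms negative are feasible and have negative cost.

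(iii) The Davis–Putnam–Robinson–Matiyasevich theorem (Ref. 22) provides an integer polynomial $U(e,X_1,\dots,X_k)$ such that the set of $e\in\mathbb N$ for which $U(e,\cdot)$ has an integer zero is a complete recursively enumerable set. Apply (i) to the polynomials $U(e,\cdot)$, whose degrees are bounded.

It remains to see that failure of Condition (M) is recursively enumerable. The forms (2) are continuous in $(\eta(0),\omega)\in\mathbb R^n\times L_2$. So, if (5) fails, it fails for a rational initial state and a polynomial control with rational coefficients. The values of the forms at such a trajectory are computable real numbers, and strict negativity can be confirmed in finite time. ∎

**Proof of Corollary 3.1.** (i) Since $A$ is nilpotent, restriction to step controls on $N$ equal subintervals gives finite-dimensional forms with coefficients in $\mathbb Q[\pi]$. Signs in this ring are computable, because $\pi$ is computable and transcendental. By Tarski's procedure, we can decide whether the three restricted forms are simultaneously negative somewhere. A computable bound on $N$ would therefore decide Condition (M).

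(ii) Otherwise, the polynomials $U(e,\cdot)$ with no integer zero could be enumerated, which is impossible. ∎

For Theorem 3.2, we allow real data and let the endpoint forms depend also on a free vector $\theta$. Thus, we consider

$$J_i(\theta,z)=g_i(\theta,\eta(0),\eta(2\pi))+\int_Tq_i(\eta,\omega)\,dt,$$

with each $g_i$ quadratic in all its arguments. By density, controls may be taken in $L_2$. A *formula* means a first-order formula in the language of $\mathcal T$ whose free variables are the data.

**Lemma 5.1.** Given the dimensions, the number of forms, and an integer $\gamma\ge1$, one can compute a formula $\Psi_\gamma$ with the following property. Suppose that the coefficients of $A,B,q_i$ are bounded by $\gamma$ and that every $R_i-\gamma^{-1}I$ is positive semidefinite. Then $\Psi_\gamma$ holds if and only if $\max_iJ_i\ge0$ everywhere.

**Proof.** Divide $T$ into $N$ intervals of length $h$. If $\eta$ vanishes at the left end of one of them, then $\|\eta\|\le Ch\|\omega\|$ on that interval, with $C$ computable. For all $N$ beyond a computable bound, the integral of $q_i$ over the interval is then at least $\|\omega\|^2/(2\gamma)$.

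Suppose that all $J_i(\theta,z)$ are negative. Fix $\theta$, and consider the closed affine set of trajectories having the same states as $z$ at the nodes. On this set, the $J_i$ are continuous, convex, and coercive. Their maximum attains its minimum at some $z^*$, where all $J_i$ are still negative. By the subdifferential rule for a maximum, $z^*$ also minimizes some convex combination $\sum_i\lambda_iJ_i$ on the set.

The nodal constraints are linear, so the Lagrange rule applies without qualification. Since $\sum_i\lambda_iR_i$ is invertible, on each interval we have

$$z^*=Y_\lambda\xi,\qquad\dot\xi=H_\lambda\xi .$$

Here $\xi$ consists of the state and costate, and $H_\lambda$ is the usual Hamiltonian matrix. Both $H_\lambda$ and $Y_\lambda$ are rational in $\lambda$ and the data, with computable bounds.

Consequently, $\max_iJ_i\ge0$ fails if and only if there are $\theta$, $\lambda$, and $N$ initial values of $\xi$ for which the states match at the nodes and all $J_i$ are negative. Let $C_i$ be the matrix of the form $q_i(Y_\lambda\,\cdot)$. The required integrals are determined by

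$$\int_0^he^{tH_\lambda^T}C_ie^{tH_\lambda}\,dt.$$

This matrix is $e^{hH_\lambda^T}$ times the upper right block of

$$\exp\left(h\begin{bmatrix}-H_\lambda^T&C_i\\0&H_\lambda\end{bmatrix}\right);$$

see Ref. 23. Increase $N$ so that all matrices to be exponentiated have operator norm at most one. The exponential of such a matrix is definable in $\mathcal T$ through its real Jordan form. The number $\pi$, and hence $h$, is definable too. This gives the formula. ∎

**Lemma 5.2.** For a single form $J$ and given dimensions, one can compute a sequence of formulas $\Phi_\gamma$ such that $J\ge0$ if and only if some $\Phi_\gamma$ holds. No assumption on the matrix $R$ of $J$ is needed.

**Proof.** We use induction on $n+m$, for all dimensions of $\theta$. If $J\ge0$, controls of short support show that $R$ is positive semidefinite. If $R$ is positive definite, or $m=0$, Lemma 5.1 applies for large $\gamma$.

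Otherwise, change the control coordinates so that $\omega=(\omega',\omega_m)$ and the last row and column of $R$ vanish. Then $\omega_m$ enters the integrand only as the multiplier of a linear function of $\eta$. There are two cases.

*Case 1.* The last column of $B$ is zero. Then $J$ is affine in $\omega_m$. Since $\eta(0)$ is free, $J\ge0$ if and only if the linear function just mentioned is zero and $J\ge0$ for $\omega_m=0$. This reduces $m$ by one.

*Case 2.* The last column of $B$ is nonzero. Change the state coordinates so that $\eta=(\eta',y)$ and this column is the last unit vector. Eliminate $\omega_m$ in favor of $\dot y$. The integrand becomes a quadratic form in $(\eta',y,\omega')$ plus a term $\dot y(b^T\eta'+b_0y)$, and

$$\int_T\dot y(b^T\eta'+b_0y)\,dt=\Big[y\,b^T\eta'+\tfrac12b_0y^2\Big]_0^{2\pi}-\int_Ty\,b^T\dot\eta'\,dt.$$

Here $\dot\eta'$ is linear in $(\eta',y,\omega')$. The function $y$ is an arbitrary Lipschitz function, so the triples $(y(0),y(2\pi),y)$ are dense in $\mathbb R^2\times L_2$. We may therefore treat $y$ as a control and append $y(0),y(2\pi)$ to $\theta$. This gives an equivalent problem with $n$ reduced by one and $m$ unchanged.

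Let $\Phi_\gamma$ be the disjunction of three formulas. The first asserts the hypotheses of Lemma 5.1 together with $\Psi_\gamma$. The other two assert the existence of coordinates as in Cases 1 and 2, the vanishing condition in Case 1, and the formula $\Phi_\gamma$ for the reduced data. ∎

**Proof of Theorem 3.2.** (i) By Lemma 5.2, Condition (S) holds if and only if, for some $\gamma$, there is $l\in\Omega$ such that the data of $\sum_il_iQ_i$ satisfy $\Phi_\gamma$. For each $\gamma$, this is a sentence that can be submitted to the oracle.

On the other hand, consider the convex cone generated by the vectors $(Q^1(z),\dots,Q^r(z))$. By separation, Condition (S) fails if and only if this cone meets the open negative orthant. Equivalently, there are finitely many trajectories $z_a$ such that

$$\sum_aQ^\nu(z_a)<0,\qquad \nu=1,\dots,r.$$

As in the proof of Theorem 3.1(iii), such trajectories can be found by enumeration. Run the two searches in parallel. Exactly one terminates.

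(ii) Here $r\le2$. The joint range of two real quadratic forms is convex (Ref. 9). The separation argument then shows that Conditions (M) and (S) are equivalent, and (i) applies.

(iii) The matrix $R$ of each $Q^\nu$ is rational and positive definite. Compute a suitable $\gamma$, and apply Lemma 5.1 to (5). ∎

## 6. Necessary Conditions for Relaxed Controls

Section 6 of Ref. 1 gives second-order conditions based on strong variations. They are undecidable too. The example also shows that Condition (N) alone, without the Legendre requirement of Theorem 3.2(iii), does not restore decidability.

**Theorem 6.1.** There is a computable family of instances of QCP, of fixed dimensions, with $j=3$, all $R_i=0$, and Condition (N) satisfied, for which Condition (M) is $\Pi_1$-complete. In this family, Condition (M) is equivalent to global optimality of zero. With control set $[-1,1]^m$, it is also equivalent to each of the conclusions of Theorems 6.1(ii), 6.3, and 6.4 of Ref. 1 at the zero process.

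**Proof.** Start with the family of Theorem 3.1(iii). Make $\omega$ a state, and take its derivative as the new control. The forms (24) now have integrands depending only on the state. Since Lipschitz functions are dense in $L_2$, the forms can be made simultaneously negative exactly when they could before.

Consider the problem of minimizing a scalar $s$ subject to

$$Q_i(z)-s\le0,\qquad i=0,1,2.$$

By (4), its multipliers are the vectors $(1,\lambda)$ with $\lambda$ in the unit simplex. Hence Condition (N) holds. Both Condition (M) and optimality of zero say that the three forms are never simultaneously negative.

The augmented dynamics are affine in the control, so the convexity assumption (A1) of Ref. 1 holds. Their derivative with respect to the state does not depend on the control. The Hamiltonian along the zero state vanishes for every control value, so every $l\in\Omega$ satisfies the minimum principle. A relaxed variation acts only through its barycenter, and the second variations (102) and (109) of Ref. 1 both reduce to $2\sum_i\lambda_iQ_i(z)$. By homogeneity, the bound on the controls is immaterial. Each of the stated conclusions is therefore Condition (M). ∎

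## References

1. GILBERT, E. G., and BERNSTEIN, D. S., *Second-Order Necessary Conditions in Optimal Control: Accessory-Problem Results without Normality Conditions*, Journal of Optimization Theory and Applications, Vol. 41, pp. 75–106, 1983.
2. HESTENES, M. R., *Calculus of Variations and Optimal Control Theory*, John Wiley, New York, 1966.
3. WARGA, J., *A Second-Order Lagrangian Condition for Restricted Control Problems*, Journal of Optimization Theory and Applications, Vol. 24, pp. 475–483, 1978.
4. LEVITIN, E. S., MILYUTIN, A. A., and OSMOLOVSKII, N. P., *Conditions of High Order for a Local Minimum in Problems with Constraints*, Russian Mathematical Surveys, Vol. 33, No. 6, pp. 97–168, 1978.
5. IOFFE, A. D., *Necessary and Sufficient Conditions for a Local Minimum 3: Second-Order Conditions and Augmented Duality*, SIAM Journal on Control and Optimization, Vol. 17, pp. 266–288, 1979.
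6. AGRACHEV, A. A., and SARYCHEV, A. V., *Abnormal Sub-Riemannian Geodesics: Morse Index and Rigidity*, Annales de l'Institut Henri Poincaré, Analyse Non Linéaire, Vol. 13, pp. 635–690, 1996.
7. ARUTYUNOV, A. V., *Second-Order Conditions in Extremal Problems. The Abnormal Points*, Transactions of the American Mathematical Society, Vol. 350, pp. 4341–4365, 1998.
8. WACHSMUTH, G., *No-Gap Second-Order Conditions under n-Polyhedric Constraints and Finitely Many Nonlinear Constraints*, arXiv:1902.07750, 2019.
9. DINES, L. L., *On the Mapping of Quadratic Forms*, Bulletin of the American Mathematical Society, Vol. 47, pp. 494–498, 1941.
10. YUAN, Y., *On a Subproblem of Trust Region Algorithms for Constrained Optimization*, Mathematical Programming, Vol. 47, pp. 53–63, 1990.
11. MEGRETSKI, A., and TREIL, S., *Power Distribution Inequalities in Optimization and Robustness of Uncertain Systems*, Journal of Mathematical Systems, Estimation, and Control, Vol. 3, pp. 301–319, 1993.
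12. MURTY, K. G., and KABADI, S. N., *Some NP-Complete Problems in Quadratic and Nonlinear Programming*, Mathematical Programming, Vol. 39, pp. 117–129, 1987.
13. BARVINOK, A. I., *Feasibility Testing for Systems of Real Quadratic Equations*, Discrete and Computational Geometry, Vol. 10, pp. 1–13, 1993.
14. GRIGORIEV, D., and PASECHNIK, D. V., *Polynomial-Time Computing over Quadratic Maps I: Sampling in Real Algebraic Sets*, Computational Complexity, Vol. 14, pp. 20–52, 2005.
15. RICHARDSON, D., *Some Undecidable Problems Involving Elementary Functions of a Real Variable*, Journal of Symbolic Logic, Vol. 33, pp. 514–520, 1968.
16. LACZKOVICH, M., *The Removal of π from Some Undecidable Problems Involving Elementary Functions*, Proceedings of the American Mathematical Society, Vol. 131, pp. 2235–2240, 2003.
17. KORDA, M., *Lyapunov Stability of Polynomial Vector Fields Is Undecidable*, arXiv:2609.22058, 2026.
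18. AGRACHEV, A., and LERARIO, A., *Systems of Quadratic Inequalities*, Proceedings of the London Mathematical Society, Vol. 105, pp. 622–660, 2012.
19. GOH, B. S., *Necessary Conditions for Singular Extremals Involving Multiple Control Variables*, SIAM Journal on Control, Vol. 4, pp. 716–731, 1966.
20. MACINTYRE, A., and WILKIE, A. J., *On the Decidability of the Real Exponential Field*, Kreiseliana, Edited by P. Odifreddi, A K Peters, Wellesley, Massachusetts, pp. 441–467, 1996.
21. MAJUMDAR, R., SALAMATI, M., and SOUDJANI, S., *On Decidability of Time-Bounded Reachability in CTMDPs*, Proceedings of ICALP 2020, Article 133, 2020.
22. MATIYASEVICH, Y. V., *Hilbert's Tenth Problem*, MIT Press, Cambridge, Massachusetts, 1993.
23. VAN LOAN, C. F., *Computing Integrals Involving the Matrix Exponential*, IEEE Transactions on Automatic Control, Vol. 23, pp. 395–404, 1978.
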